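\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\LD}{Ldim}
\DeclareMathOperator{\SOA}{SOA}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\score}{sc}

\title{Nearly Sharp Constants for Multiclass Online Regret\\
with Arbitrary Label Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

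\begin{abstract}
We prove that every class of multiclass Littlestone dimension $d$, over an
arbitrary label space, can be learned online with regret at most
$1.768\sqrt{dT}$, for all $d$ and all horizons $T$. We also construct classes
that force regret $1.603\sqrt{dT}$ once $d$ and $T/d$ are large. In this
regime the worst-case regret is thus determined to within $11\%$. The previous
upper bound, due to Ashkezari and Ben-David~\cite{source}, was $O(\sqrt{dT})$
with a large unspecified constant. Our upper bound combines nested random
samples of a learner's mistakes with a telescoping one-round inequality. Our
lower bound uses a layered random code in which coarse layers are announced in
advance through finer ones.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider online classification with an arbitrary label space, in which the
learner is compared with the best hypothesis of a class of Littlestone
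dimension $d$. Daniely et al.~\cite{daniely} bounded the regret over $T$ rounds
when there are finitely many labels. Hanneke et al.~\cite{multiclass} removed
the dependence on the number of labels, obtaining
$d+\sqrt{(dT/2)\log(eT/d)}$ for $T\ge d$. Recently, Ashkezari and
Ben-David~\cite{source} proved the bound $O(\sqrt{dT})$, which Alon et
al.~\cite{alon} had established for two labels.

These results identify the order of the regret but leave its size largely open.
The final estimate in~\cite[Appendix~C]{source} leads to a constant larger
than $70$, so it improves on~\cite{multiclass} only when $T/d>e^{9000}$. On the
other side, the classical lower bound is
$\sqrt{dT/8}\approx0.354\sqrt{dT}$~\cite{bps}. The best lower bound we know of
for the worst class when $T\gg d\gg1$ is about $0.589\sqrt{dT}$, and it comes
from prediction with $2^d$ experts~\cite{experts}. We improve both bounds and
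reduce their ratio from more than $100$ to less than $1.11$.

\begin{theorem}[Main result, informal]
Over arbitrary label spaces, Littlestone dimension $d$ always permits regret at
most $1.768\sqrt{dT}$. For large $d$ and $T/d$, it does not always permit
regret below $1.603\sqrt{dT}$.
\end{theorem}

The upper bound has no lower-order term, and it is below the bound
of~\cite{multiclass} for all $T\ge100d$. To our knowledge it is new for binary
classes as well. Both bounds extend to comparators that switch between
hypotheses, with no logarithmic factor.

\paragraph{Related work.}
The proofs in~\cite{alon,source} pass to a dual
game~\cite{abernethy,rst} and then chain fractional covers at several scales.
For binary classes, Filmus et al.~\cite{filmus} replaced $T$ by the loss of the
best hypothesis, and Shao and Tao~\cite{shao} replaced the fractional covers by
integral ones. Both results hold up to unspecified constants.

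Our upper bound keeps three ideas from this line of work: the dual game,
experts that update only when the comparator is correct~\cite{multiclass}, and
random thinning of the updates~\cite{alon,source}. What changes is the
chaining. The argument of~\cite{source} draws the approximations at different
scales independently, so each increment pays for two whole covers, and it
bounds each increment by a triangle inequality. We couple the scales so that a
fine approximation determines all coarser ones at little extra cost, and we
bound all increments together. Chaining with information measures was developed
in~\cite{audibert,asadi}, and products of linear bets appear in~\cite{prod}.
Our one-round inequality was suggested by the fact that the identity minus the
Hardy averaging operator is an isometry of $L^2(0,\infty)$~\cite{cesaro}.

Our lower bound draws on superposition coding~\cite{cover}, Derrida's
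hierarchical energy model~\cite{derrida}, and rejection sampling from a shared
codebook~\cite{harsha}. Labels that name a hypothesis are used
in~\cite{daniely}. To bound the dimension of our class we use weighted
majority~\cite{wm} with an asymmetric vote, in the spirit of~\cite{apple}.
Switching comparators were studied by Herbster and Warmuth~\cite{tracking}.

\section{Model and main results}
\label{sec:model}

We use the model of~\cite{source}. Let $\cX,\cY$ be nonempty sets and let
$\varnothing\ne\cH\subseteq\cY^{\cX}$. Write $[T]=\{1,\ldots,T\}$. Logarithms
are natural. Given the earlier examples $z_{<t}$ and an instance $x_t$, an
algorithm $\mathbb A$ outputs a finitely supported distribution $p_t$ on $\cY$.
It then sees $y_t$ and loses $1-p_t(y_t)$. Its regret is
\[
 \Reg(\mathbb A,T)=\sup_{z_{1:T}\in(\cX\times\cY)^T}
 \Bigl[\opt(z_{1:T})-\sum_{t=1}^Tp_t(y_t)\Bigr],
 \qquad
 \opt(z_{1:T})=\max_{h\in\cH}\sum_{t=1}^T\ind\{h(x_t)=y_t\}.
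\]

\begin{definition}[Littlestone dimension~\cite{littlestone,daniely}]
Consider a complete binary tree in which each internal node carries an instance
and its two outgoing edges carry different labels. A class $V$ shatters the
tree if the examples along each branch are consistent with some member of $V$.
Then $\LD(V)$ is the supremum of the depths of shattered trees, with
$\LD(\varnothing)=-1$.
\end{definition}

\begin{theorem}[Main result: upper bound]
\label{thm:upper}
Let $d,T\ge1$. For every class $\cH$ with $\LD(\cH)\le d$ there is an algorithm
$\mathbb A$ with
\[
 \Reg(\mathbb A,T)\le\min\bigl\{T,\;5\sqrt{dT/8}\bigr\}.
\]
\end{theorem}

\begin{theorem}[Main result: lower bound]
\label{thm:lower}
Let $c_0=\frac4e\sqrt{2-6e^{-2}}=1.6038\ldots$. For every $c<c_0$ there is a
$K$ with the following property. For all $d\ge K$ and $T\ge Kd$, there is a
finite class $\cH$ with $\LD(\cH)\le d$ on which every algorithm has
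\[
 \Reg(\mathbb A,T)\ge c\sqrt{dT}.
\]
\end{theorem}

The two constants have ratio $(5/\sqrt8)/c_0<1.103$. Define the
\emph{$s$-switching regret} by taking the maximum in $\opt$ over all sequences
$h_1,\ldots,h_T\in\cH$ that change at most $s$ times.

\begin{corollary}[Switching comparators]
\label{cor:switching}
If $\LD(\cH)\le d$, then for every $s\ge0$ and $T\ge1$ some algorithm has
$s$-switching regret at most $5\sqrt{(s+1)(d+1)T/8}$. For every $c<c_0$, if $d$
and $T/((s+1)d)$ are large enough, some class of dimension at most $d$ forces
$s$-switching regret at least $c\sqrt{(s+1)dT}$.
\end{corollary}

\begin{remark}[Scope]
We do not determine the exact leading constant. The class in
Theorem~\ref{thm:lower} has many labels, so the theorem gives no lower bound
for binary classes. As in~\cite{source}, the algorithm is obtained by backward
induction, and we make no claim about its running time.
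\end{remark}

\section{Preliminaries: SOA and uniform trees}
\label{sec:preliminaries}

\subsection{Version spaces and SOA}
For $V\subseteq\cH$ let $V_{x,y}=\{h\in V:h(x)=y\}$. The Standard Optimal
Algorithm predicts a label $\SOA(V,x)$ that maximizes $\LD(V_{x,y})$, with a
fixed rule for ties.

\begin{lemma}[\cite{littlestone,daniely}]
\label{lem:soa}
If $V$ is nonempty, $\LD(V)<\infty$ and $y\ne\SOA(V,x)$, then
$\LD(V_{x,y})<\LD(V)$. If a deterministic learner makes at most $M$ mistakes on
every sequence labeled by a member of $V$, then $\LD(V)\le M$.
\end{lemma}

\subsection{The dual game}
We use a form of minimax duality~\cite{abernethy,rst,source} in which the
adversary plays only uniform distributions. A \emph{uniform tree} assigns to
each label history $Y_{<t}$, $t\in[T]$, an instance $x_t$ and a nonempty finite
set $A_t\subseteq\cY$. The label $Y_t$ is drawn uniformly from $A_t$. The
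\emph{value} of the tree is
\[
 \cV=\EE\Bigl[\opt(z_{1:T})-\sum_{t=1}^T\frac1{|A_t|}\Bigr].
\]

\begin{lemma}[Duality]
\label{lem:dual}
We have $\inf_{\mathbb A}\Reg(\mathbb A,T)=\sup\cV$, where the supremum is over
uniform trees. The same holds if $\opt$ is replaced by any bounded function of
$z_{1:T}$.
\end{lemma}
\begin{proof}
On a uniform tree, every algorithm has
$\EE[p_t(Y_t)\mid Y_{<t}]\le1/|A_t|$, so its regret is at least $\cV$.

For the converse, define bounded functions by $F_T=\opt$ and
\[
 F_{t-1}(z_{<t})=\sup_{x,A}\frac1{|A|}
 \Bigl(\sum_{y\in A}F_t(z_{<t},(x,y))-1\Bigr).
\]
Choosing near-maximizers at all reached histories shows that $F_0\le\sup\cV$.
Fix $\varepsilon>0$. Given $z_{<t}$ and $x_t$, put
$e_y=F_t(z_{<t},(x_t,y))-F_{t-1}(z_{<t})$. Then $\sum_{y\in A}e_y\le1$ for
every finite $A$. Hence only finitely many labels have $e_y>\varepsilon$, and
there is a finitely supported distribution $p_t$ with $p_t(y)\ge e_y$ on these
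labels. It satisfies $e_y\le p_t(y)+\varepsilon$ for all $y$. Summing over the
rounds bounds the regret by $F_0+T\varepsilon$.
\end{proof}

\section{Proof overview}
\label{sec:overview}

\paragraph{Step 1: a one-round inequality.}
We approximate the best hypothesis by $J$ experts of increasing accuracy.
Section~\ref{sec:oneround} defines a bet $G_j$ that depends only on which of
the first $j$ experts are correct. A weighted geometric mean of these bets does
as well as a direct bet on the best hypothesis, up to a correction at each
level where exactly one of the expert and the hypothesis is correct. The
correction is a penalty if only the hypothesis is correct and a bonus if only
the expert is correct.

\paragraph{Step 2: nested sampling.}
In Section~\ref{sec:upper}, expert $j$ runs SOA and updates on a random
fraction $\alpha_j$ of the rounds on which only the hypothesis is correct. All
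levels use the same random marks. A change of measure bounds the growth of the
bet $G_j$ by the cost of describing the first $j$ experts. We choose the rates
$\alpha_j$ so that the corrections from Step~1 cancel against terms in this
cost. What remains is a charge for each of at most $d$ updates and a small
charge for each mistake of the hypothesis.

\paragraph{Step 3: a layered code.}
The hypotheses of Section~\ref{sec:lower} are unions of random layers, each
chosen to correlate with fair labels. Learning the layers one at a time would
take too many mistakes. We therefore let the choice of each layer affect all
finer layers long before that layer is used. A mistake on a fine layer is a
rare event, and it also carries information about the coarse layers to come. A
potential function shows that this bounds the total number of mistakes, and
hence the dimension.

\section{A one-round chaining inequality}
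\label{sec:oneround}

Fix $0<\zeta\le3.2$ and let $\eta=2\tanh(\zeta/2)$, so that
\begin{equation}
 \eta\le\zeta,\qquad\eta<2,\qquad1+\eta/2=e^{\zeta}(1-\eta/2).
 \label{eq:eta}
\end{equation}
Start with $\eta_1=\eta$ and $\gamma_0=0$. As long as $\eta_j\le1/8$, set
\[
 \eta_{j+1}=2\eta_j-\eta_j^2-\gamma_{j-1},\qquad
 \gamma_j=\gamma_{j-1}+2\eta_j^2.
\]
If $0\le\gamma_{j-1}\le\eta_j^2$ and $\eta_j\le1/8$, then
$\frac74\eta_j\le\eta_{j+1}\le2\eta_j$ and
$\gamma_j\le3\eta_j^2\le\eta_{j+1}^2$. By induction these bounds hold at every
step. So there is a first index $J$ with $\eta_J>1/8$, and $\eta_J\le1/4$ if
$J\ge2$. In all cases $\eta_j<1+\eta/2$ for $j\le J$. Set
\[
 \gamma_J=\frac{\eta_J}{1+\eta/2-\eta_J},\qquad
 \pi_j=2^{-j}\quad(j<J),\qquad\pi_J=2^{1-J}.
\]
Then $\sum_{j=1}^J\pi_j=1$ and $\gamma_{J-1}<\eta_J\le\gamma_J$.

For bits $Z,C_1,\ldots,C_J$ and $j\in[J]$, define
\begin{gather*}
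 K_j=1-\frac\eta2-\sum_{i<j}(\eta_{i+1}-\eta_i)C_i,\qquad
 G_j=K_j+\eta_jC_j,\qquad H_j=K_j+\eta_jZ,\\
 \chi_j=\begin{cases}
 1+\gamma_j,&Z=1,\ C_j=0,\\
 (1+\gamma_{j-1})^{-1},&Z=0,\ C_j=1,\\
 1,&Z=C_j.
 \end{cases}
\end{gather*}
Since $1+\eta/2-\eta_j\le K_j\le1$, all these numbers are positive, and
\begin{equation}
 H_j\ge1+\eta/2\quad\text{if }Z=1,\qquad
 1-\eta_j\le H_j\le1\quad\text{if }Z=0.
 \label{eq:range}
\end{equation}

\begin{lemma}[One-round inequality]
\label{lem:oneround}
For all bits $Z,C_1,\ldots,C_J$,
\[
 \sum_{j=1}^J\pi_j\log(\chi_jG_j)\ge\log H_1=\log(1-\eta/2)+\zeta Z.
\]
\end{lemma}
\begin{proof}
The equality follows from~\eqref{eq:eta}. We show that
\begin{equation}
 \chi_jG_jH_{j+1}\ge H_j^2\quad(j<J),\qquad\chi_JG_J\ge H_J.
 \label{eq:links}
\end{equation}
The $j$th term of the sum is then at least
$2^{1-j}\log H_j-2^{-j}\log H_{j+1}$ for $j<J$, and the last term is at least
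$2^{1-J}\log H_J$. These lower bounds add up to $\log H_1$.

Let $j<J$. Write $H=H_j$ and $\lambda=\eta_j^2+\gamma_{j-1}\le\eta_j$. Then
$\gamma_j=\lambda+\eta_j^2$ and
\[
 G_j=H+\eta_j(C_j-Z),\qquad H_{j+1}=H-(\eta_j-\lambda)(C_j-Z).
\]
If $C_j=Z$, then~\eqref{eq:links} is an equality. If $Z=0$ and $C_j=1$,
then~\eqref{eq:range} gives
\[
 G_jH_{j+1}=H^2-\eta_j^2+\lambda(H+\eta_j)
 \ge H^2+\gamma_{j-1}\ge(1+\gamma_{j-1})H^2.
\]
If $Z=1$ and $C_j=0$, then $H\ge1$, so
\[
 \frac{G_jH_{j+1}}{H^2}
 =1-\frac\lambda H-\frac{\eta_j(\eta_j-\lambda)}{H^2}
 \ge1-\gamma_j+\lambda\eta_j
 \ge1-\gamma_j+\gamma_j^2\ge\frac1{1+\gamma_j}.
\]
Here we used $\gamma_j^2\le2\lambda\cdot3\eta_j^2\le\lambda\eta_j$.

At level $J$, the case $C_J=Z$ is again an equality. If $Z=0$ and $C_J=1$, then
$G_J/H_J\ge1+\eta_J\ge1+\gamma_{J-1}$. If $Z=1$ and $C_J=0$, then
$G_J/H_J\ge1-\eta_J/(1+\eta/2)=1/(1+\gamma_J)$.
\end{proof}

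\section{Bounding the dual game by nested sampling}
\label{sec:upper}

Every algorithm has regret at most $T$, which proves Theorem~\ref{thm:upper}
when $T\le25d/8$. Assume $T>25d/8$ and put
\[
 \zeta=\sqrt{32d/T}\le3.2,\qquad\vartheta=\zeta^2/16,\qquad
 \theta=1-e^{-\vartheta}.
\]
With the parameters of Section~\ref{sec:oneround}, define
\begin{equation}
 \alpha_j=\frac{\gamma_j+\theta}{1+\gamma_j},
 \qquad\text{so that}\qquad
 1-\alpha_j=\frac{1-\theta}{1+\gamma_j},\qquad0\le j\le J.
 \label{eq:alpha}
\end{equation}
These rates satisfy $0<\alpha_0<\cdots<\alpha_J<1$.

\subsection{Experts and their description cost}
Fix a uniform tree. For each of its label paths, choose a hypothesis $h$
attaining $\opt$, and let $Z_t=\ind\{h(x_t)=Y_t\}$. Thus $Z_t$ depends on the
entire path, and
\[
 \cV=\EE\sum_t\bigl(Z_t-1/|A_t|\bigr).
\]
Draw marks $U_1,\ldots,U_T\in\{0,\ldots,J+1\}$, independently of each other and
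of the labels, with $\PP\{U_t\le j\}=\alpha_j$ for $0\le j\le J$.

Expert $j\in[J]$ keeps an initially empty set $I_j$ of update rounds. On round
$t$ it computes $\SOA(V,x_t)$, where $V$ consists of the members of $\cH$ that
agree with the examples in $I_j$. It predicts this label if the label lies in
$A_t$, and a fixed element of $A_t$ otherwise. Let $C_{j,t}$ indicate that its
prediction equals $Y_t$. Round $t$ is added to $I_j$ exactly when
\[
 Z_t=1,\qquad C_{j,t}=0,\qquad U_t\le j.
\]
Since $Y_t\in A_t$, the equality $C_{j,t}=0$ implies that SOA was wrong. Each
update therefore lowers the dimension of $V$ and keeps $h$ in $V$. By
Lemma~\ref{lem:soa},
\begin{equation}
 |I_j|\le d.
 \label{eq:updates}
\end{equation}
Let $G_{j,t}$ and $\chi_{j,t}$ be the quantities of Section~\ref{sec:oneround}
for the bits $Z_t,C_{1,t},\ldots,C_{J,t}$, and let
$g_t=1-\eta/2+\eta/|A_t|$.

\begin{lemma}[Growth of a single bet]
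\label{lem:bet}
For every $j\in[J]$,
\[
 \EE\sum_{t=1}^T\Bigl[\log\frac{\chi_{j,t}G_{j,t}}{g_t}
 -\vartheta(1-Z_t)\Bigr]\le d\log\frac{\gamma_j+\theta}\theta.
\]
\end{lemma}
\begin{proof}
Fix $j$. The \emph{report} on round $t$ is the number $U_t$ if $Z_t=1$ and
$U_t\le j-C_{j,t}$, and is blank otherwise. For each $i\le j$, round $t$ enters
$I_i$ if and only if $C_{i,t}=0$ and the report is a number at most $i$. So the
first $j$ experts can be run online from the labels and reports alone.

Define a second law $\PP_j$ on labels and reports, round by round, running the
experts by this rule. Draw $Y_t$ uniformly from $A_t$, and then draw the report
as follows.
\begin{itemize}
\item If $C_{j,t}=1$, report each $u\le j-1$ with probability $\PP\{U_t=u\}$,
and a blank with probability $1-\alpha_{j-1}$.
\item If $C_{j,t}=0$, report each $u\le j$ with probability
$\theta\,\PP\{U_t=u\}/\alpha_j$, and a blank with probability $1-\theta$.
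\end{itemize}
Under $\PP_j$, each $C_{i,t}$ with $i\le j$ has mean $1/|A_t|$ given the
earlier labels and reports. Hence $G_{j,t}$ has conditional mean $g_t$, and
$\prod_tG_{j,t}/g_t$ has expectation one under $\PP_j$.

We now compare $\PP_j$ with the actual law $\PP$. Under $\PP$, first draw all
labels, which fixes every $Z_t$, and then draw the reports in order. The
factors $1/|A_t|$ are common to both laws. So on outcomes of positive
$\PP$-probability, the ratio $\PP_j/\PP$ equals $\prod_t\rho_t$, where
\[
 \rho_t=\begin{cases}
 1,&Z_t=1,\ C_{j,t}=1,\\
 1-\alpha_{j-1},&Z_t=0,\ C_{j,t}=1,\\
 1-\theta,&Z_t=0,\ C_{j,t}=0,\\
 (1-\theta)/(1-\alpha_j),&Z_t=1,\ C_{j,t}=0,\ t\notin I_j,\\
 \theta/\alpha_j,&t\in I_j.
 \end{cases}
\]
By~\eqref{eq:alpha}, all five cases are given by
\[
 \rho_t=\chi_{j,t}\,e^{-\vartheta(1-Z_t)}
 \Bigl(\frac\theta{\gamma_j+\theta}\Bigr)^{\ind\{t\in I_j\}}.
\]
Changing measure yields $\EE\prod_t(\rho_tG_{j,t}/g_t)\le1$. Jensen's
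inequality then gives $\EE\sum_t\log(\rho_tG_{j,t}/g_t)\le0$. Substituting the
formula for $\rho_t$ and using~\eqref{eq:updates} proves the lemma.
\end{proof}

\subsection{Completing the upper bound}
Let $\Lambda_p(\zeta)=\log(1-p+pe^\zeta)-p\zeta$.
Appendix~\ref{app:numerics} proves the elementary estimates
\begin{align}
 \sum_{j=1}^J\pi_j\log\frac{\gamma_j+\theta}\theta&\le4.998+\frac\zeta{10},
 \label{eq:chain-sum}\\
 \Lambda_p(\zeta)+(1-p)\vartheta&\le\frac{5\zeta^2}{32}+\frac{\zeta^3}{62},
 \qquad p\in\{1,\tfrac12,\tfrac13,\ldots\}.
 \label{eq:mgf}
\end{align}
Consider round $t$ and put $p=1/|A_t|$. By~\eqref{eq:eta}, we have
$g_t=(1-\eta/2)(1-p+pe^\zeta)$. Lemma~\ref{lem:oneround} therefore gives
\[
 \sum_j\pi_j\Bigl[\log\frac{\chi_{j,t}G_{j,t}}{g_t}-\vartheta(1-Z_t)\Bigr]
 \ge(\zeta+\vartheta)(Z_t-p)-\Lambda_p(\zeta)-(1-p)\vartheta.
\]
Sum over $t$, take expectations, and apply Lemma~\ref{lem:bet}
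with~\eqref{eq:chain-sum} and~\eqref{eq:mgf}. Since $T\zeta^2=32d$,
\[
 \zeta\Bigl(1+\frac\zeta{16}\Bigr)\cV
 \le d\Bigl(4.998+\frac\zeta{10}\Bigr)+d\Bigl(5+\frac{16\zeta}{31}\Bigr)
 \le9.998\,d\Bigl(1+\frac\zeta{16}\Bigr).
\]
Thus $\sup\cV\le9.998\,d/\zeta<10d/\zeta=5\sqrt{dT/8}$. Because the inequality
is strict, Lemma~\ref{lem:dual} provides the algorithm required in
Theorem~\ref{thm:upper}.\qed

\section{A nearly extremal class}
\label{sec:lower}

\subsection{The construction}
\paragraph{Parameters.}
Fix $0<c<c'<c_0$. Appendix~\ref{app:design} provides an integer $k$, densities
$1>q_0>\cdots>q_k=0$ and rates $0=R_0<R_1<\cdots<R_k$ such that, with
$u_j=(1-q_0)(q_{j-1}-q_j)$,
\begin{equation}
 R_j\le\log\frac1{q_{j-1}}\quad(j\in[k]),\qquad
 \sum_{j=1}^k\sqrt{2u_j(R_j-R_{j-1})}>c'.
 \label{eq:design}
\end{equation}
Take a small $\delta\in(0,1/10]$ and set
\[
 \psi(a)=R_k\,a^{-\delta}\quad(a>0),\qquad
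 L_j=\bigl\lceil(R_k/R_j)^{1/\delta}\bigr\rceil\quad(j\in[k]).
\]
Then $2^{-\delta}R_j\le\psi(L_j)\le R_j$. For small $\delta$, replacing each
$R_j$ by $\psi(L_j)$ preserves both~\eqref{eq:design} and strict monotonicity.
We may therefore assume
\[
 R_j=\psi(L_j),\qquad L_1>L_2>\cdots>L_k=1.
\]
Next choose an integer $B\ge L_1/\delta$, then a large integer $r$, and finally
let $n\to\infty$. Define
\[
 f_j=\frac{q_{j-1}-q_j}{1-q_j},\qquad
 N_j=\bigl\lfloor e^{n(R_j-R_{j-1})}\bigr\rfloor,\qquad
 \beta_j=(1-\delta)(1-q_j)\sqrt{\frac{2(R_j-R_{j-1})}{ru_j}}.
\]
We take $r$ large enough that $\beta:=\max_j\beta_j\le\delta^2/(4B^2)$, and $n$
large enough that $N_j\ge n$. Note that
\begin{equation}
 q_j+f_j(1-q_j)=q_{j-1},\qquad
 \prod_{l\le j}(1-f_l)=\frac{1-q_0}{1-q_j}.
 \label{eq:f}
\end{equation}

\paragraph{The code.}
There are $B'=B-L_1+1\ge(1-\delta)B$ consecutive \emph{blocks}, numbered
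$L_1,\ldots,B$. Each has $rn$ \emph{positions}, so there are $T_0=B'rn$
positions in total. A \emph{cell} is a pair $(b,j)$ of a block and a
\emph{level} $j\in[k]$. Its \emph{date} is $b-L_j+1\in[B]$. Two cells with the
same date have different blocks and different levels. We order cells by date,
and then by level.

A \emph{message} gives each cell of level $j$ an index in $[N_j]$. The
\emph{address} of a cell under a message lists the indices of all cells whose
level and date are both at most its own. This includes the cell itself. For
every cell $(b,j)$ and every possible address, independently draw a
\emph{word} $\xi\in\{0,1\}^{rn}$ from the law
$\mu_j=\mathrm{Bernoulli}(f_j)^{\otimes rn}$, and a uniform number in $[0,1]$.
These random variables form the \emph{code}. The \emph{pattern} of a message is
the vector in $\{0,1\}^{T_0}$ whose restriction to block $b$ is the
coordinatewise OR of the words addressed in the cells $(b,1),\ldots,(b,k)$.

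\paragraph{Encoding a sign sequence.}
Given $\sigma\in\{\pm1\}^{T_0}$, we choose a message cell by cell. When we
reach $(b,j)$, the words in $(b,1),\ldots,(b,j-1)$ are known, because these
cells have earlier dates. Call a position of block $b$ \emph{open} if all these
words vanish there. Let $Q$ be the product law on words in which coordinate $i$
equals one with probability $f_j+\beta_j\sigma_if_j(1-f_j)$ if $i$ is open, and
with probability $f_j$ otherwise. Thus $Q$ uses only the signs in block $b$.

Each of the $N_j$ possible indices gives an address, and hence a word $\xi$ and
a uniform number. Accept the index if this number is at most
$nQ(\xi)/(N_j\mu_j(\xi))$. The \emph{selected index} is the smallest accepted
one. If none is accepted, the encoding fails.

Each index is accepted with some probability $a\le n/N_j$. The probability that
selection succeeds and produces $\xi$ is
\[
 \nu(\xi)=\min\Bigl\{\mu_j(\xi),\frac{nQ(\xi)}{N_j}\Bigr\}
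 \sum_{l=0}^{N_j-1}(1-a)^l.
\]
The sum lies between $(1-e^{-n})N_j/n$ and $N_j$. Consequently,
\begin{equation}
 \nu(\xi)\le nQ(\xi)\quad\text{always},\qquad
 \nu(\xi)\ge(1-e^{-n})Q(\xi)\quad\text{if }
 \frac{Q(\xi)}{\mu_j(\xi)}\le\frac{N_j}n.
 \label{eq:selection}
\end{equation}

\paragraph{The class.}
The instances are the sign strings of length less than $T_0$, and
$\cY=\{0,1\}\cup\{\pm1\}^{T_0}$. If the encoding of $\sigma$ succeeds, let
$\omega(\sigma)$ be the pattern of its message, and define
\[
 h_\sigma(x)=\begin{cases}
 \omega_i(\sigma),&x=(\sigma_1,\ldots,\sigma_{i-1})\text{ for some }i\in[T_0],\\
 \sigma,&\text{otherwise}.
 \end{cases}
\]
The class $\cH$ consists of these functions and the constant function
$h_0\equiv0$.

\subsection{Correlation with random signs}
Call $\sigma$ \emph{good} if its encoding succeeds and
\[
 \sum_{i=1}^{T_0}\sigma_i\bigl(\omega_i(\sigma)-\tfrac12\bigr)
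 \ge(1-\delta)\,c'\,T_0/\sqrt r.
\]

\begin{lemma}[Most sign sequences are good]
\label{lem:good}
For every large enough fixed $r$, a uniformly random $\sigma$ is good with
probability tending to one as $n\to\infty$. The probability is over $\sigma$
and the code.
\end{lemma}
\begin{proof}
Consider an ideal process in which each word is drawn directly from its law
$Q$. In this process, the tuples formed by a position's sign and its $k$ bits
are independent and identically distributed.

At a cell of level $j$, the quantity $\log(Q(\xi)/\mu_j(\xi))$ is a sum of $rn$
independent, identically distributed, bounded terms. A position is open with
probability $\prod_{l<j}(1-f_l)+O(r^{-1/2})$. Given that it is open, and given
its sign, its term has mean $\frac12\beta_j^2f_j(1-f_j)+O(r^{-3/2})$, by the
Taylor expansion of the Bernoulli relative entropy. Other positions contribute
zero. By~\eqref{eq:f}, the mean of each term is
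\[
 \frac{\beta_j^2u_j}{2(1-q_j)^2}+O(r^{-3/2})
 =\frac{(1-\delta)^2(R_j-R_{j-1})}r+O(r^{-3/2}).
\]
For large $r$ this is at most $(1-\delta)(R_j-R_{j-1})/r$. On the other hand,
$\log(N_j/n)=n(R_j-R_{j-1})-O(\log n)$. The number of cells does not depend
on $n$. By the law of large numbers, all cells satisfy
$Q(\xi)/\mu_j(\xi)\le N_j/n$ with probability tending to one.

Next, $\PP\{\omega_i=0\mid\sigma_i\}=(1-q_0)\prod_j(1-\beta_jf_j\sigma_i)$.
When we expand the product in $\EE[\sigma_i\omega_i]$, the terms of even degree
vanish and those of odd degree are nonnegative. Keeping the linear terms and
using~\eqref{eq:design} gives
\[
 \EE\bigl[\sigma_i(\omega_i-\tfrac12)\bigr]
 \ge(1-q_0)\sum_j\beta_jf_j
 =\frac{1-\delta}{\sqrt r}\sum_j\sqrt{2u_j(R_j-R_{j-1})}
 >\frac{(1-\delta)c'}{\sqrt r}.
\]
So the correlation bound also holds with probability tending to one.

The real encoding reads fresh variables at each of its at most $kB$ cells.
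By~\eqref{eq:selection}, any outcome that satisfies all the ratio bounds has
real probability at least $(1-e^{-n})^{kB}$ times its ideal probability. This
factor tends to one.
\end{proof}

\subsection{Short lists of partial messages}
\label{subsec:lists}
A \emph{view} consists of a block $t$, the signs in all blocks before $t$, and
a set $P$ of at most $2nB$ positions in blocks up to $t$. Fix a view, and call
a cell \emph{free} if its block is at least $t$. A \emph{candidate} of depth
$\tau\in\{0,\ldots,t\}$ assigns indices to the cells of date at most $\tau$, in
such a way that each cell that is not free receives its selected index. A
candidate of a given depth is determined by the indices of its free cells.

Let $v$ be a candidate of depth $\tau$ and let $i$ be a position in block $b$.
Suppose that exactly $j$ cells of block $b$ have date at most $\tau$. These are
the cells of levels $1,\ldots,j$. Put $w_i(v)=1$ if one of their words equals
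one at $i$, and $w_i(v)=q_j$ otherwise. Define
\[
 W(v)=\prod_{i\in P}w_i(v),\qquad
 \score(v)=W(v)\exp\Bigl(-n\sum_{a=t-\tau+1}^t\psi(a)\Bigr).
\]
Write $v'\preceq v$ if $v'$ is the restriction of $v$ to some depth at most
$\tau$. Call $v$ a \emph{record} if $\score(v)\ge\score(v')$ for all
$v'\preceq v$.

\begin{lemma}[Few records]
\label{lem:records}
Let $D=n^k(1+\beta)^{2nB}$ and $M=(2D+2T_0)^B$. With probability tending to one
over the code, every view has at most $M$ records at each depth.
\end{lemma}
\begin{proof}
Fix a view. The \emph{relative score} of $v$ is
$\score(v)/\max_{v'\preceq v}\score(v')\in[0,1]$. The denominator is positive,
since the empty candidate has score $q_0^{|P|}$. Let $\Sigma_\tau$ be the sum
of the relative scores at depth $\tau$. Then $\Sigma_0=1$, and $\Sigma_\tau$
bounds the number of records of depth $\tau$.

Condition on the code at all dates before $\tau$, which fixes the candidates of
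depth $\tau-1$. Let $v$ be one of them, and let $y$ be a choice of indices for
the free cells of date $\tau$. The pair $(v,y)$ extends to at most one
candidate $v^y$ of depth $\tau$. Let $X_{v,y}$ be its relative score. If there
is no extension, set $X_{v,y}=W(v^y)=0$.

\emph{Independence.}
The variable $X_{v,y}$ reads new code variables only in cells of date $\tau$
and block at most $t$. If such a cell has level $j$, then $L_j\le t-\tau+1$. A
free cell of date at most $\tau$ and level $l$ has $L_l\ge t-\tau+1$, and so
$l\le j$. Hence every address read at date $\tau$ contains the indices of all
free cells of date at most $\tau$. Distinct pairs $(v,y)$ differ in one of
these indices. They therefore depend on disjoint sets of code variables, and
the $X_{v,y}$ are conditionally independent.

\emph{Expectation.}
Expose the cells of date $\tau$ and block at most $t$ in order. Given the
earlier ones, the word in a cell of level $j$ has law $\mu_j$ if the cell is
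free. Otherwise its law is at most $nQ$, by~\eqref{eq:selection}. Under either
$\mu_j$ or $Q$, the coordinates are independent, and each equals one with
probability at most $(1+\beta)f_j$. In this cell's block, a factor $w_i=1$
stays equal to one. A factor $w_i=q_{j-1}$ becomes $1$ or $q_j$, with mean at
most
\[
 q_j+(1+\beta)f_j(1-q_j)\le(1+\beta)q_{j-1}.
\]
There are at most $k$ such cells, and they lie in distinct blocks. Hence
$\EE\,W(v^y)\le D\,W(v)$.

The free cells of date $\tau$ have distinct levels $l$, each with
$R_l=\psi(L_l)\le\psi(t-\tau+1)$. The number of choices of $y$ is therefore at
most $e^{n\psi(t-\tau+1)}$, which cancels the new exponential factor in the
score. The denominator of the relative score cannot decrease under extension.
It follows that the conditional mean of $\Sigma_\tau$ is at most
$D\Sigma_{\tau-1}$.

\emph{Concentration.}
Since $e^x\le1+2x$ on $[0,1]$, independence bounds the conditional mean of
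$e^{\Sigma_\tau}$ by $e^{2D\Sigma_{\tau-1}}$. So
$\Sigma_\tau\le2D\Sigma_{\tau-1}+2T_0$, except with probability at most
$e^{-2T_0}$. There are at most $B^24^{T_0}$ choices of a view and a depth, and
$B^24^{T_0}e^{-2T_0}\to0$. When all these inequalities hold, induction gives
$\Sigma_\tau\le(2D+2T_0)^\tau\le M$.
\end{proof}

\subsection{Bounding the dimension}

\begin{lemma}[Dimension bound]
\label{lem:dimension}
If $n$ is large and the code satisfies the conclusion of
Lemma~\ref{lem:records}, then $\LD(\cH)\le(1+5\delta)nB$.
\end{lemma}
\begin{proof}
Adding $h_0$ raises the dimension by at most one, since $h_0$ disagrees with
one of the two edges at the root of any tree. By Lemma~\ref{lem:soa}, it
therefore suffices to give a good deterministic learner for the targets
$h_\sigma$. The first label outside $\{0,1\}$ costs one mistake and reveals the
target. Until then all instances are prefixes of $\sigma$, in an arbitrary
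order, and we identify the prefix of length $i-1$ with position $i$. We first
handle such sequences with advice, and then remove the advice.

\emph{A learner with advice.}
The learner stores a partial message, covering all dates up to some depth that
is initially zero. It also keeps the set $P$ of positions at which it predicted
$0$ and saw $1$. It predicts $1$ exactly when the position is in $P$ or some
word of the stored message equals one there. Let $t$ be the last block that
meets $P$, with $t=0$ if $P=\varnothing$. An instance in block $t$ contains all
signs of the earlier blocks. So the learner knows a view whenever
$1\le|P|\le2nB$.

The advice contains at most one instruction for each depth $\tau\in[B]$. The
instruction specifies a value of $|P|$ in $[2nB]$, and a number at most $M$.
When $|P|$ reaches that value, the learner stores the record of depth $\tau$
with that number in its current view. Instructions that cannot be executed are
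ignored. Since
\[
 \log M\le2\beta nB^2+O(\log n)\le\delta^2n/2+O(\log n),
\]
the number of advice strings is at most $(2nBM+1)^B\le e^{\delta^2nB}$ for
large $n$. Put $n'=n/(1-\delta)$. We claim that on every sequence some advice
gives no false positives and at most $n'B+B$ false negatives.

\emph{The potential.}
Let $v_\tau$ be the restriction of the target's message to dates at most
$\tau$. For $\tau\le t$ it is a candidate. The target's pattern equals one on
$P$, so $\ell(\tau)=-\log W(v_\tau)$ is finite, and $\ell(t)=0$. For integers
$0\le\tau\le B$, define
\[
 \phi(\tau)=\begin{cases}
 n'\tau+\ell(\tau)/\psi(t-\tau),&\tau<t,\\
 n'\tau,&\tau\ge t,
 \end{cases}
 \qquad\Phi=\min_\tau\phi(\tau).
\]
Each $\phi(\tau)$ is nondecreasing as $P$ and $t$ grow, and
$0\le\Phi\le n'B$. Let $\tau^*$ be the smallest minimizer, so that
$\tau^*\le t$.

We show that $v_{\tau^*}$ is a record. Take $\tau<\tau^*$, and write
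$a=t-\tau$ and $a^*=t-\tau^*$. Suppose first that $a^*>0$, and let
$\lambda=\ell(\tau^*)/\psi(a^*)$. From $\phi(\tau^*)\le\phi(t)$ we get
$\lambda\le n'a^*$. From $\phi(\tau^*)\le\phi(\tau)$ we get
$\ell(\tau)\ge\psi(a)(\lambda+n'(a-a^*))$. Therefore,
\begin{align*}
 \ell(\tau)-\ell(\tau^*)
 &\ge n'(a-a^*)\psi(a)-\lambda\bigl(\psi(a^*)-\psi(a)\bigr)\\
 &\ge n'\bigl(a\psi(a)-a^*\psi(a^*)\bigr)
 =n\int_{a^*}^a\psi(x)\,dx.
\end{align*}
If $a^*=0$, then $\phi(\tau)\ge\phi(t)$ directly gives
$\ell(\tau)\ge n'a\psi(a)=n\int_0^a\psi(x)\,dx$. In both cases the integral is
at least $\sum_{a^*<l\le a}\psi(l)$. This says that
$\score(v_{\tau^*})\ge\score(v_\tau)$.

\emph{Counting false negatives.}
After each false negative, update $P$, $t$ and $\tau^*$. If $\tau^*$ exceeds
the stored depth, let the advice tell the learner to store $v_{\tau^*}$. This
happens at most once for each depth. The stored message is then always a
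restriction of the target's message, so there are no false positives.

Consider a false negative at a position $i$ of block $b$ after which no
instruction is given. Then $i$ is new to $P$, and $\tau^*$ is at most the
stored depth. No word of $v_{\tau^*}$ equals one at $i$. As the label is one,
$w_i(v_{\tau^*})=q_j$ for some $j<k$. The cell $(b,j+1)$ has date greater than
$\tau^*$, so $t-\tau^*\ge b-\tau^*\ge L_{j+1}$. By~\eqref{eq:design},
\[
 \psi(t-\tau^*)\le R_{j+1}\le\log(1/q_j).
\]
Thus the new value of $\phi(\tau^*)$ exceeds its old value by at least one.
Since $\tau^*$ is the new minimizer, $\Phi$ has increased by at least one.

It follows that $|P|\le n'B+B$. For $n\ge3$ this is at most $2nB-1$, so by
induction the restriction $|P|\le2nB$ is met after every false negative. This
proves the claim.

\emph{Removing the advice.}
Run all advice strings in parallel, each with initial weight one. Predict $1$
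if the copies predicting $1$ hold at least a fraction $\delta/(1+\delta)$ of
the weight. After a false positive, give these copies weight zero. After a
false negative, multiply the weight of each copy that predicted $0$ by
$1-\delta$. Either mistake multiplies the total weight by at most
$1/(1+\delta)$. The copy from the claim keeps weight at least
$(1-\delta)^{n'B+B}$. Hence
\[
 \LD(\cH)\le2+\frac{\delta^2nB+(n'B+B)\log\frac1{1-\delta}}{\log(1+\delta)}
 \le(1+\delta)\bigl(\delta+(1-\delta)^{-2}\bigr)nB+2B+2.
\]
For $0<\delta\le1/10$, the coefficient of $nB$ is less than $1+5\delta$. The
lemma follows for large $n$.
\end{proof}

\subsection{Completing the lower bound}
Given $d$ and $T$, set
\[
 n=\Bigl\lfloor\frac d{(1+5\delta)B}\Bigr\rfloor,\qquad
 m=\biggl\lfloor\sqrt{\frac T{(1+\delta)T_0}}\biggr\rfloor.
\]
Since $T_0\le rd$, both $n$ and $m$ are large when $d$ and $T/d$ are large. By
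Lemmas~\ref{lem:good}--\ref{lem:dimension} and Markov's inequality, we can fix
a code for which $\LD(\cH)\le d$ and at least a fraction $1-\delta$ of all sign
sequences are good.

We use a uniform tree with $A_t=\{0,1\}$ on every round. It runs in $T_0$
phases. In phase $i$ it repeats the instance $(\sigma_1,\ldots,\sigma_{i-1})$
until the number of ones minus the number of zeros in that phase reaches
$\pm m$. It then lets $\sigma_i$ be the sign of this difference. After the last
phase it repeats the empty string. The tree is cut off after $T$ rounds.

Without the cutoff, the signs are independent and uniform. The phase lengths
are independent gambler's-ruin times, with mean $m^2$ and variance
$\frac23m^2(m^2-1)$. Since $T\ge(1+\delta)m^2T_0$, Chebyshev's inequality shows
that all phases end in time, except with probability at most
$1/(\delta^2T_0)$. Let $E$ be the event that they end in time and $\sigma$ is
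good. Then $\PP(E)\ge1-2\delta$ for large $n$.

Write $S_h=\sum_t(\ind\{h(x_t)=Y_t\}-\frac12)$. On $E$, phase $i$ contributes
$m\sigma_i(\omega_i(\sigma)-\frac12)$ to $S_{h_\sigma}$, and the rounds after
the last phase have conditional mean zero. Outside $E$ we use $h_0$, for which
$\EE|S_{h_0}|\le\sqrt T/2$. Consequently,
\[
 \cV\ge\EE[S_{h_\sigma}\ind_E]+\EE[S_{h_0}\ind_{E^c}]
 \ge(1-2\delta)(1-\delta)\,c'\,\frac{mT_0}{\sqrt r}-\frac{\sqrt T}2.
\]
For large $m$ and $n$,
\[
 \frac{mT_0}{\sqrt r}=\sqrt{m^2T_0\cdot B'n}\ge(1-O(\delta))\sqrt{dT},
\]
where the implied constant is absolute. Taking $\delta$ small enough in terms
of $c$ and $c'$, and then $d$ and $T/d$ large, gives $\cV\ge c\sqrt{dT}$.
Lemma~\ref{lem:dual} now proves Theorem~\ref{thm:lower}.\qed

\section*{AI disclosure}
The results and text of this paper were produced by an AI system. The proofs
have not been checked by a human reader or a proof assistant.

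\appendix

\section{Numerical estimates for the upper bound}
\label{app:numerics}

\begin{proof}[Proof of~\eqref{eq:chain-sum}]
Let $b_j=1+16\gamma_j/\zeta^2$. Since
$\vartheta e^{-\vartheta/2}\le\theta\le\vartheta$, we have
$(\gamma_j+\theta)/\theta\le b_je^{\vartheta/2}$. Also
$\vartheta/2=\zeta^2/32\le\zeta/10$. It remains to show that
$\sum_j\pi_j\log b_j\le4.998$.

If $J=1$, then $\gamma_1=e^\zeta-1$ and $1/8<\zeta\le3.2$. The function
$(e^\zeta-1)/\zeta^2$ is convex, as its series expansion shows, and it is below
$8.53$ at both ends of this interval. Hence $\log b_1\le\log138<4.93$.

Suppose $J\ge2$, and let $\bar b_j=1+\frac{32}3(4^j-1)$ for all $j\ge1$. Since
$\eta_j\le2^{j-1}\zeta$, we have $\gamma_j\le\frac23(4^j-1)\zeta^2$ for $j<J$,
and hence $b_j\le\bar b_j$. Moreover,
\[
 \bar b_1=33,\qquad\bar b_2=161,\qquad
 10\cdot4^j\le\bar b_j\le\tfrac{32}3\,4^j\quad(j\ge2).
\]
At the last level, $1/8<\eta_J\le1/4$ gives
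$\gamma_J\le\eta_J/(1-\eta_J)\le\frac{64}7\eta_J^2$. Thus
$b_J\le1+\frac{256}7\,4^J\le10\cdot4^{J+1}$, and
\[
 \pi_J\log b_J\le2^{1-J}\log(10\cdot4^{J+1})
 =\sum_{j\ge J}2^{-j}\log(10\cdot4^j)\le\sum_{j\ge J}2^{-j}\log\bar b_j.
\]
Altogether,
\[
 \sum_{j=1}^J\pi_j\log b_j\le\sum_{j\ge1}2^{-j}\log\bar b_j
 \le\frac{\log33}2+\frac{\log161}4+\frac{\log(8192/3)}4=4.9966\ldots.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:mgf}]
We have $\Lambda_p(0)=\Lambda_p'(0)=0$ and $\Lambda_p''(0)=p(1-p)$. At every
point, the third derivative has the form $q(1-q)(1-2q)$ with $q\in[0,1]$, so it
is at most $1/(6\sqrt3)$. Since $36\sqrt3>62$, Taylor's theorem gives
\[
 \Lambda_p(\zeta)+(1-p)\vartheta
 \le\Bigl(\frac{p(1-p)}2+\frac{1-p}{16}\Bigr)\zeta^2+\frac{\zeta^3}{62}.
\]
The coefficient of $\zeta^2$ equals $0$ at $p=1$ and $5/32$ at $p=1/2$. It is
increasing on $[0,1/3]$, and at $p=1/3$ it equals $11/72<5/32$.
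\end{proof}

\section{Choosing the densities and rates}
\label{app:design}
Let $q_0=3e^{-2}$. Define $R(q)=\log(1/q)$ on $(0,e^{-2}]$ and $R(q)=3-e^2q$ on
$[e^{-2},q_0]$. The second piece is tangent to the convex function $\log(1/q)$,
so $R(q)\le\log(1/q)$ throughout. For $k\ge3$, set
\[
 q_j=q_0(1-j/k),\qquad R_1=\frac3{2k},\qquad
 R_j=R(q_{j-1})\quad(2\le j\le k).
\]
Since $R_2=3/k$ and $R_1\le1/2<\log(1/q_0)$, the rates are strictly increasing
and satisfy the first condition in~\eqref{eq:design}. For $j\ge3$, the
difference $R_j-R_{j-1}$ is the integral of $|R'|$ over $[q_{j-1},q_{j-2}]$,
an interval of length $q_0/k$. The Cauchy--Schwarz inequality gives
\[
 \sum_{j=1}^k\sqrt{2u_j(R_j-R_{j-1})}
 \ge\sqrt{2(1-q_0)}\int_{q_{k-1}}^{q_1}\sqrt{|R'(q)|}\,dq.
\]
As $k\to\infty$, the integral tends to
$\int_0^{e^{-2}}q^{-1/2}\,dq+e\,(q_0-e^{-2})=4/e$. The right-hand side
therefore tends to $c_0$, and it exceeds $c'$ for large $k$.

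\section{Switching comparators}
\label{app:switching}

\begin{proof}[Proof of Corollary~\ref{cor:switching}]
Lemma~\ref{lem:dual} applies to the switching benchmark. In
Section~\ref{sec:upper}, let $Z_t$ indicate that a best sequence of hypotheses
with at most $s$ changes is correct on round $t$. Modify each expert so that an
update replaces $V$ by $V_{x_t,Y_t}$, and resets $V$ to $\cH$ if the result is
empty. Its predictions are still determined by its update set and the past
examples.

The resets divide $I_j$ into runs. By Lemma~\ref{lem:soa}, a run that ends in a
reset has at most $d+1$ rounds, and the final unfinished run has at most $d$. A
run that ends in a reset is consistent with no single hypothesis, although the
comparator is correct on all its rounds. The comparator must therefore change
between the first and last rounds of that run. So there are at most $s$ resets,
and $|I_j|\le(s+1)(d+1)$. Section~\ref{sec:upper} uses the class only
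through~\eqref{eq:updates}. Its argument thus applies with $(s+1)(d+1)$ in
place of $d$, which proves the upper bound.

For the lower bound, fix $c<c'<c_0$ and let $T'=\lfloor T/(s+1)\rfloor$.
Section~\ref{sec:lower} gives a class of dimension at most $d$ and a uniform
tree of depth $T'$ with value at least $c'\sqrt{dT'}$. Play $s+1$ independent
copies of this tree, and let the comparator use a best hypothesis in each copy.
Fill any remaining rounds with the empty string and fair labels, keeping the
last hypothesis. Every hypothesis predicts $0$ or $1$ on the empty string, so
these rounds contribute zero in expectation. The value is at least
$(s+1)c'\sqrt{dT'}$, which exceeds $c\sqrt{(s+1)dT}$ when $T'$ is large.
\end{proof}

\end{document}
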